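# THE EXACT COST OF NESTED DESIGNS FOR ESTIMATING INTEGRALS OF ANALYTIC PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integral over $(-1,1)$ of an analytic process in the class $\mathbf H^p$, $1<p\le\infty$, is estimated from $N$ observations. If the sampling points are chosen anew for each $N$, the minimax mean squared error is known to be $\exp\{-(2\pi+o(1))\sqrt{N/q}\}$, where $1/p+1/q=1$.

We find the best exponent that one sequence of sampling points can achieve at all large sample sizes. It is obtained by replacing $N$ with $N/\kappa$, where
$$\kappa=\sum_{k\in\mathbb Z}\frac{2^{k+1/2}}{(1+2^{k+1/2})^2}=1.44269504081\ldots$$
This constant is smaller than $1/\log 2$ by about $7\cdot10^{-11}$. The lower bound allows non-linear estimators and adaptive randomized sampling, and it holds for a single Gaussian process with known covariance. The exponent is attained by an explicit nested design and linear estimators with nonnegative coefficients.

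## 1. Introduction

When a process is observed in order to estimate its integral, the final number of observations is often unknown at the start. New points are added to those already used until the accuracy suffices or the budget is spent. Two questions follow. Can such a nested design be as good, at every sample size, as the design that is optimal for that size? If not, how many more observations does it need?

For processes of finite regularity, studied by Sacks and Ylvisaker (1966), Benhenni and Cambanis (1992) and Stein (1995), the mean squared error decreases like a power of $N$. Listing optimal designs of sizes $1,2,4,\dots$ one after another then preserves the rate.

Benhenni and Istas (1998) introduced the classes $\mathbf H^p$ of analytic processes. They showed that the minimax risk of a fixed design is the squared worst-case quadrature error in the Hardy space $H^p$, and that non-linear estimators do not reduce it. They deduced upper and lower bounds of the form $\exp(-c\sqrt N)$ for the risk $d_N^*(\mathbf H^p)$ of the best design of size $N$. Combined with the deterministic results of Andersson (1980) and Andersson and Bojanov (1984), their theorem gives, for the unweighted integral and $1<p\le\infty$,
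$$d_N^*(\mathbf H^p)=\exp\Big\{-(2\pi+o(1))\sqrt{N/q}\Big\},\qquad \frac1p+\frac1q=1. \tag{1.1}$$
The optimal designs change with $N$: those computed by Benhenni and Istas for $N=4$ and $N=12$ have no point in common. At the rate (1.1), wasting a fixed proportion of the observations changes the exponent.

Nested quadrature rules were constructed by Kronrod (1965) and Patterson (1968). Oettershagen (2017) built them greedily in reproducing kernel spaces, including Hardy spaces, and studied them numerically. For Sobolev kernels, greedy sequential sampling has recently been shown to attain the optimal rate (arXiv:2612.30488). Obstructions to nesting were found by Sobol' (1998), Hickernell, Kritzer, Kuo and Nuyens (2012) and Owen (2016), but they concern equal coefficients and polynomial rates. The lower bounds for analytic integrands, such as those of Andersson (1980), Sugihara (1997) and Goda, Kazashi and Tanaka (2024), treat each $N$ separately. To our knowledge, no lower bound for nested designs in $H^p$ stronger than (1.1) was available.

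We show that for $1<p\le\infty$ the best rate that can be maintained at all large sample sizes is
$$\exp\Big\{-(2\pi+o(1))\sqrt{N/(\kappa q)}\Big\}. \tag{1.2}$$
Thus not knowing $N$ in advance costs about 44% more observations, whatever the value of $p$.

Theorem 3.1 gives the lower bound for linear estimators with arbitrary coefficients, for one Gaussian process in $\mathbf H^p$. The bound holds in logarithmic mean over the sample sizes, and hence for infinitely many of them. Theorem 4.1 extends it to non-linear estimators and to points chosen adaptively and at random. Theorem 5.1 constructs a nested design with nonparametric estimators that attain (1.2), and Corollary 5.2 states the corresponding result for quadrature in $H^p$. Formula (1.1) is used only for comparison.

## 2. Notations and definitions

Throughout, $1<p\le\infty$ and $q$ is the conjugate exponent. The class $\mathbf H^p$ consists of the processes $X(\zeta)$, $|\zeta|<1$, that are analytic in quadratic mean, real on $(-1,1)$, and satisfy
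$$\sup_{r<1}\frac1{2\pi}\int_{-\pi}^{\pi}\big(\mathbb E|X(re^{i\theta})|^2\big)^{p/2}d\theta\le1 .$$
For $p=\infty$ the condition is $\sup_\zeta\mathbb E|X(\zeta)|^2\le1$. We use the version of $X$ given by its Taylor series, which has analytic paths. The quantity to be estimated is
$$I(X)=\int_{-1}^1X(t)\,dt .$$

The map $\zeta=\tanh(z/2)$ takes the strip $|\operatorname{Im}z|<\pi/2$ onto the disc. For a function or process $f$ on the disc, put
$$\tilde f(z)=\frac{f(\tanh(z/2))}{2\cosh^2(z/2)},\qquad\text{so that}\qquad I(f)=\int_{\mathbb R}\tilde f(x)\,dx .$$

Every $f$ in the unit ball of $H^p$ satisfies $|f(\zeta)|\le(1-|\zeta|^2)^{-1/p}$. For $z=x+iy$ we have $1-|\zeta|^2=\cos y/|\cosh(z/2)|^2$ and $|\cosh(z/2)|^2\ge e^{|x|}/4$. Therefore
$$|\tilde f(x+iy)|\le\frac{2e^{-|x|/q}}{\cos y},\qquad |y|<\frac\pi2 . \tag{2.1}$$

If $X\in\mathbf H^p$ and $\mathbb E|\eta|^2\le1$, then $f(\zeta)=\mathbb E(X(\zeta)\bar\eta)$ lies in the unit ball of $H^p$, by the Cauchy–Schwarz inequality (Benhenni and Istas (1998), Lemma 2.2). Hence $I(X)$ is well defined. Taking the supremum over $\eta$ gives, for every linear estimator $L_N$ with fixed sampling points,
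$$\sup_{X\in\mathbf H^p}\mathbb E\big(I(X)-L_N(X)\big)^2\le\sup_{\|f\|_{H^p}\le1}|I(f)-L_N(f)|^2 . \tag{2.2}$$

**Definition 2.1.** A *nested design* is a sequence $t_1,t_2,\dots$ in $(-1,1)$. We write $T_N=(t_1,\dots,t_N)$.

A *sequential procedure* $\mathcal A$ consists of a random element $\Theta$ independent of $X$, of sampling points $t_1,t_2,\ldots$ in $(-1,1)$, and of estimators $\alpha_1,\alpha_2,\dots$. Here $t_{N+1}$ and $\alpha_N$ are measurable functions of $(\Theta,X(t_1),\dots,X(t_N))$. Its risks are
$$e_N(\mathcal A,X)=\mathbb E\big(I(X)-\alpha_N\big)^2,\qquad e_N(\mathcal A,\mathbf H^p)=\sup_{X\in\mathbf H^p}e_N(\mathcal A,X).$$

We measure risks on the scale
$$\Phi(e)=\frac1{\log^2(1/e)}\quad(0<e<1),\qquad \Phi(0)=0,\qquad \Phi(e)=\infty\quad(e\ge1).$$
By (1.1), an optimal design reaches a small risk $e$ with about $q/(4\pi^2\Phi(e))$ points. The function $\Phi$ is nondecreasing, and differentiating twice shows that it is concave on $[0,\exp(-3)]$.

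Finally, for $r>0$ let
$$\varphi(r)=\frac r{(1+r)^2},\qquad P(r)=\sum_{k\in\mathbb Z}\varphi(2^kr),\qquad \kappa=P(\sqrt2).$$
The function $P$ is smooth and satisfies $P(2r)=P(r)$.

**Lemma 2.2.** *We have $\kappa=\min_{r>0}P(r)$.*

*Proof.* The Fourier transform of $x\mapsto\varphi(e^x)$ is $\pi v/\sinh(\pi v)$. The Poisson summation formula gives
$$P(2^\vartheta)=\frac1{\log2}\Big(1+2\sum_{j\ge1}a_j\cos2\pi j\vartheta\Big),\qquad a_j=\frac{jb}{\sinh jb},\qquad b=\frac{2\pi^2}{\log2}. \tag{2.3}$$
Since $b>28$ and $a_j\le je^{-(j-1)b}a_1$, we have $\sum_{j\ge2}j^2a_j<a_1$. Using $1-\cos jx\le j^2(1-\cos x)$, we obtain
$$P(2^{1/2+\delta})-P(2^{1/2})=\frac2{\log 2}\sum_{j\ge1}(-1)^{j+1}a_j(1-\cos2\pi j\delta)\ge0 .\qquad\square$$

The numerical value of $\kappa$ follows from (2.3) and $a_1\approx2.44\cdot10^{-11}$.

## 3. Lower bound for linear estimators

We first define the Gaussian process. Let $Y$ be the centered Gaussian process on the strip $|\operatorname{Im}z|<\pi/2$, real on the real axis, with
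$$\mathbb E\,Y(z)\overline{Y(z')}=\int_{\mathbb R}e^{iv(z-\overline{z'})}\varrho(v)\,dv,\qquad \varrho(v)=\frac{e^{-\pi|v|}}{1+v^2}.$$
It is analytic in quadratic mean, and $\mathbb E|Y(z)|^2\le\pi$. Define $Z$ on the disc by
$$\tilde Z(z)=w(z)Y(z),\qquad w(z)=\frac{c\,\cosh(z/2)^{-2/q}}{4+z^2}. \tag{3.1}$$

With $\zeta=\tanh(z/2)$ this reads $Z(\zeta)=2c\,f_0(\zeta)Y(z)$, where $f_0(\zeta)=(1-\zeta^2)^{-1/p}(4+z^2)^{-1}$. On the strip, $|4+z^2|\ge1+x^2$. Thus $f_0$ is bounded if $p=\infty$. If $p<\infty$, then $f_0\in H^1$ and
$$\int_{|\zeta|=1}|f_0|^p\,|d\zeta|\le\int_{\mathbb R}(1+x^2)^{-p}dx<\infty .$$
An $H^1$ function with boundary values in $L^p$ belongs to $H^p$ (Duren (1970), Th. 2.11). We may therefore fix $c>0$ so small that $Z\in\mathbf H^p$ and $\mathbb E\,I(Z)^2\le\exp(-3)$.

Let $V(T_n)$ be the mean squared error of the best linear estimator of $I(Z)$ from $Z(t_1),\dots,Z(t_n)$, with $V(T_0)=\mathbb E\,I(Z)^2$.

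**Theorem 3.1.** *For $1<p\le\infty$ and every nested design,*
$$\liminf_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\Phi\big(V(T_n)\big)\ge\frac{\kappa q}{4\pi^2}.$$

The proof uses three lemmas. The first turns the estimators into meromorphic functions with nested sets of poles. The second derives from the nesting an inequality at each point of the real line. The third supplies the weights with which these inequalities are averaged.

Fix a nested design and define $x_j$ by $t_j=\tanh(x_j/2)$. Fix also
$$\pi/2<a<\pi,\qquad\beta>1/q .$$
The constants $C,C_0,C_1$ in this section depend only on $p$, $a$ and $\beta$.

### 3.1. From estimators to meromorphic functions

Testing a quadrature formula on the Cauchy kernel is classical; see Horning and Trefethen (2025) for an account. We use a damped kernel. Write the best linear estimator based on $T_n$ as $\sum_{j\le n}c_{j,n}\tilde Z(x_j)$, with real $c_{j,n}$, and put
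$$k_z(x)=\frac{e^{-(x-z)^2}}{x-z},\qquad Q_n(z)=\sum_{j=1}^nc_{j,n}k_z(x_j),\qquad Q_0=0 .$$
The function $Q_n$ is meromorphic, with at most simple poles, all among $x_1,\dots,x_n$. It satisfies $Q_n(\bar z)=\overline{Q_n(z)}$ and tends to $0$ at infinity in every horizontal strip.

**Lemma 3.2.** *For all $n\ge0$ and $\xi\in\mathbb R$,*
$$|Q_n(\xi+ia)-i\pi|\le C_0\,e^{\beta|\xi|}\,V(T_n)^{1/2}.$$

*Proof.* Let $E(g)=\int_{\mathbb R}g-\sum_jc_{j,n}g(x_j)$ and $w_v(x)=w(x)e^{ivx}$. By (3.1),
$$V(T_n)=\int_{\mathbb R}|E(w_v)|^2\varrho(v)\,dv .$$
Let $z=\xi+ia$. A shift of contour gives $\int_{\mathbb R}k_z=i\pi$, so that $E(k_z)=i\pi-Q_n(z)$.

Put $a'=(a+\pi/2)/2$. The function $h=k_z/w$ is analytic for $|\operatorname{Im}u|\le a'$, and there
$$|h(u)|\le C\exp\{\beta|\operatorname{Re}u|-(\operatorname{Re}u-\xi)^2\}.$$
Shifting the contour in its Fourier transform, we get $h(x)=\int\hat h(v)e^{ivx}dv$ with $|\hat h(v)|\le Ce^{\beta|\xi|-a'|v|}$. Hence
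$$|E(k_z)|^2=\Big|\int\hat h(v)E(w_v)\,dv\Big|^2\le V(T_n)\int\frac{|\hat h(v)|^2}{\varrho(v)}\,dv .$$
The last integral is at most $C_0^2e^{2\beta|\xi|}$, because $2a'>\pi$. $\square$

In particular $V(T_n)>0$. From now on we write
$$\ell_n=\tfrac12\log\frac1{V(T_n)},\qquad 0<\ell_0\le\ell_1\le\cdots .$$

### 3.2. An inequality for nested sampling points

On the strip $\mathcal S=\{|\operatorname{Im}z|\le a\}$ consider the relative height and the Green function with pole at $0$:
$$\omega(z)=\frac{a+\operatorname{Im}z}{2a},\qquad G(z)=-\log\Big|\tanh\frac{\pi z}{4a}\Big| .$$
Since $G$ vanishes on $\partial\mathcal S$, decays exponentially and satisfies $-\Delta G=2\pi\delta_0$, we have
$$\int_{\mathbb R}G(x+iy)\,dx=\pi(a-|y|).$$

For $1/2<\lambda<1$, let $\psi_\lambda$ be the bounded harmonic function on the strip $0<\omega<\lambda$ that has the same boundary values as $G$. Put $\psi_\lambda=G$ for $\lambda\le1/2$ and $\psi_\lambda=0$ for $\lambda\ge1$.

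As $G$ is superharmonic, the maximum principle gives $0\le\psi_\lambda\le G$. It also shows that $\psi_\lambda(x)$ is nonincreasing in $\lambda$ for real $x$. Moreover
$$\int_{\mathbb R}\psi_\lambda(x)\,dx=\pi aK(\lambda),\qquad K(\lambda)=\begin{cases}1,&\lambda\le1/2,\\ 1/\lambda-1,&1/2<\lambda<1,\\ 0,&\lambda\ge1.\end{cases} \tag{3.2}$$
Indeed, for $1/2<\lambda<1$ the integral of $G$ along the line $\omega=\lambda$ is $2\pi a(1-\lambda)$. The Poisson kernel from that line to the real axis has mass $1/(2\lambda)$.

The next lemma is the main step. Like the arguments of Sobol' (1998) and Owen (2016), it starts from the fact that the difference of two nested formulas is small. Here each difference is used on its own horizontal line, chosen so that the losses add up linearly.

**Lemma 3.3.** *Let $N\ge1$, $\xi\in\mathbb R$ and $0<S\le\ell_N-\beta|\xi|$. Put $\lambda_n=(\ell_n-\beta|\xi|)/S$. Then*
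$$\sum_{n=1}^N\psi_{\lambda_{n-1}}(\xi-x_n)\ge\frac S2-\log\big(C_1(2N+1)\big). \tag{3.3}$$

*Proof.* Let $C_1=e^{a^2}(C_0e^{\beta^2/4}+2\pi)$ and define
$$F_n(z)=\frac{(Q_n(z)-i\pi)\,e^{-(z-\xi)^2}}{C_1},\qquad B_n(z)=\prod_{j=1}^n\tanh\frac{\pi(z-x_j)}{4a},\qquad H_n=F_nB_n .$$
Each $H_n$ is bounded and analytic on $\mathcal S$, and $|B_n|=1$ on $\partial \mathcal S$. Lemma 3.2, the inequality $\beta|x|-(x-\xi)^2\le\beta|\xi|+\beta^2/4$ and the symmetry of $Q_n$ give three bounds:

* $|F_n|\le e^{-S\lambda_n}$ on the upper line $\omega=1$;
* $|F_n|\le1$ on the lower line $\omega=0$, provided $\lambda_n\ge0$;
* $|F_{n+1}-F_n|\le2e^{-S\lambda_n}$ on both lines.

Because the design is nested, $(F_{n+1}-F_n)B_{n+1}$ is bounded and analytic on $\mathcal S$. Its modulus is therefore at most $2e^{-S\lambda_n}$ throughout $\mathcal S$, and
$$|H_n(z)|\le\big(|H_{n+1}(z)|+2e^{-S\lambda_n}\big)\,e^{G(z-x_{n+1})},\qquad z\in\mathcal S. \tag{3.4}$$

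Let $m\ge0$ be the first index with $\lambda_m>1/2$, and $M$ the first index with $\lambda_M\ge1$. Then $m\le M\le N$. We claim that for $m\le n\le M$ and $0\le\omega(z)\le\min(\lambda_n,1)$,
$$|H_n(z)|\le\big(2(M-n)+1\big)\exp\Big\{-S\omega(z)+\sum_{j=n+1}^M\psi_{\lambda_{j-1}}(z-x_j)\Big\}. \tag{3.5}$$

For $n=M$ this is the three lines theorem. Suppose it holds for $n+1$, where $m\le n<M$, so that $1/2<\lambda_n<1$. On each of the lines $\omega=0$ and $\omega=\lambda_n$ we have
$$e^{-S\lambda_n}\le e^{-S\omega(z)},\qquad G(z-x_{n+1})=\psi_{\lambda_n}(z-x_{n+1}).$$
Since the functions $\psi_\lambda$ are nonnegative, (3.4) and the induction hypothesis yield (3.5) on these two lines.

Between the two lines the expression in braces in (3.5) is bounded and harmonic, because $\lambda_n\le\lambda_{j-1}<1$ for $n<j\le M$. The function $\log|H_n|$ is subharmonic and bounded above. The maximum principle now gives (3.5), and the claim is proved.

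If $\xi\in\{x_1,\dots,x_m\}$, the left side of (3.3) is infinite. Otherwise $Q_m(\xi)$ is real, so $|F_m(\xi)|\ge\pi/C_1$ and
$$\log|H_m(\xi)|\ge-\log C_1-\sum_{j=1}^mG(\xi-x_j).$$
For $j\le m$ we have $G=\psi_{\lambda_{j-1}}$. Comparing with (3.5) for $n=m$ and $z=\xi$, where $\omega(\xi)=1/2$, we obtain (3.3). $\square$

### 3.3. Averaging the inequality

The constant $\kappa$ enters through the following measure.

**Lemma 3.4.** *There is a probability measure $\mu$ on $(0,\infty)$ such that*
$$\int u\,\mu(du)=\kappa\qquad\text{and}\qquad\int K(r/u)\,\mu(du)\le\frac1{(1+r)^2}\quad\text{for all }r>-1 .$$

*Proof.* Let $r_*=2\sqrt2$. By Lemma 2.2, $P(r_*)=\kappa$ and $P'(r_*)=0$. Define
$$\Lambda(r)=\begin{cases}\kappa-\sum_{k\ge1}\varphi(2^{-k}r),&0\le r\le r_*,\\[2pt] \sum_{k\ge0}\varphi(2^kr),&r\ge r_* .\end{cases}$$
The two expressions differ by $P(r)-\kappa$, so $\Lambda$ is continuously differentiable. We have $\varphi''(r)=(2r-4)/(1+r)^4$ and $2<r_*<4$. Hence each term of each expression is convex on its range, and $\Lambda$ is convex.

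Furthermore $\Lambda(0)=\kappa$ and $\Lambda'(0)=-1$, while $\Lambda$ and $\Lambda'$ vanish at infinity. Thus $\mu(du)=\Lambda''(u)\,du$ is a probability measure with
$$\Lambda(r)=\int(u-r)_+\,\mu(du).$$
In particular its mean is $\kappa$.

For $r>0$ we have $rK(r/u)=(u-r)_+-(u-2r)_+$, and so
$$r\int K(r/u)\,\mu(du)=\Lambda(r)-\Lambda(2r).$$
The right side equals $\varphi(r)$ if $r\le r_*/2$ or $r\ge r_*$. For the remaining $r$ it equals $\varphi(r)+\kappa-P(r)$, which is at most $\varphi(r)$ by Lemma 2.2. This proves the inequality for $r>0$. For $-1<r\le0$ its left side equals $1$. $\square$

*Proof of Theorem 3.1.* Fix $U>0$ and let $\kappa_U=\int_0^Uu\,\mu(du)$. We show that
$$\liminf_{N\to\infty}\frac1{\log N}\sum_{n=0}^{N-1}\frac1{\ell_n^2}\ge\frac{\kappa_U}{2\pi a\beta}. \tag{3.6}$$
Since $\Phi(V(T_n))=1/(4\ell_n^2)$, the theorem follows on letting $U\to\infty$, $a\downarrow\pi/2$ and $\beta\downarrow1/q$.

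If $\ell_N\le\sqrt N/\log N$, the sum in (3.6) is at least $\log^2N$. It therefore suffices to consider large $N$ with $\ell_N>\sqrt N/\log N$. Put
$$A=\log N,\qquad A'=\frac{\ell_N}{(1+U)\beta},\qquad\text{so that}\qquad\log\frac{A'}A\ge\Big(\frac12-o(1)\Big)\log N .$$
For $A\le|\xi|\le A'$ and $0<u\le U$, Lemma 3.3 applies with $S=u\beta|\xi|$. Integrating (3.3) over this range with respect to $\xi^{-2}d\xi\,\mu(du)$ gives
$$\sum_{n=1}^NW_n\ge\beta\kappa_U\log\frac{A'}A-\frac2A\log\big(C_1(2N+1)\big)\ge\Big(\frac{\beta\kappa_U}2-o(1)\Big)\log N, \tag{3.7}$$
where, with $b_n=\ell_{n-1}/\beta$,
$$W_n=\int_0^U\!\!\int_{A\le|\xi|\le A'}\psi_{(b_n/|\xi|-1)/u}(\xi-x_n)\,\frac{d\xi}{\xi^2}\,\mu(du).$$

We bound $W_n$ independently of the position of $x_n$. Let $D=\sqrt A$. The integrand vanishes unless $|\xi|>b_n/(1+U)$. The region $|\xi-x_n|>D$ therefore contributes at most
$$\frac{(1+U)^2}{b_n^2}\int_{|x|>D}G(x)\,dx .$$

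In the region $|\xi-x_n|\le D$, the number $y_n=|x_n|+D$ satisfies $|\xi|\le y_n\le(1+2D/A)|\xi|$. By the monotonicity of $\psi_\lambda$ in $\lambda$, formula (3.2) and Lemma 3.4, this region contributes at most
$$\frac{(1+2D/A)^2}{y_n^2}\,\pi a\int K\Big(\frac{b_n/y_n-1}u\Big)\mu(du)\le\Big(1+\frac{2D}A\Big)^2\frac{\pi a}{b_n^2}.$$

Hence $W_n\le(\pi a+o(1))\beta^2/\ell_{n-1}^2$ as $N\to\infty$, uniformly in $n$. Together with (3.7) this proves (3.6). $\square$

## 4. Lower bound for non-linear estimators and sequential sampling

One might hope to avoid the loss by letting the observations guide the choice of the next point, by randomizing, or by using non-linear estimators. None of these helps, even when the law of the process is known.

**Theorem 4.1.** *Let $1<p\le\infty$ and let $Z\in\mathbf H^p$ be the Gaussian process (3.1). For every sequential procedure $\mathcal A$,*
$$\liminf_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\Phi\big(e_n(\mathcal A,Z)\big)\ge\frac{\kappa q}{4\pi^2}. \tag{4.1}$$
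*In particular,*
$$\liminf_{N\to\infty}\frac1{\sqrt N}\log\frac1{e_N(\mathcal A,Z)}\le\frac{2\pi}{\sqrt{\kappa q}}. \tag{4.2}$$

*Proof.* Let $\mathcal F_n$ be generated by $\Theta,Z(t_1),\dots,Z(t_n)$. We use the standard conditioning argument for Gaussian measures (Traub, Wasilkowski and Woźniakowski (1988), Ch. 6). Given $\mathcal F_n$, the point $t_{n+1}$ is fixed. By induction, the conditional law of $Z$ given $\mathcal F_n$ is the Gaussian law obtained by conditioning on the observed values as if $T_n$ had been fixed in advance.

The conditional variance of $I(Z)$ is therefore $V(T_n)$, and
$$e_n(\mathcal A,Z)\ge\mathbb E\,V(T_n).$$
As $V(T_n)\le\exp(-3)$, the monotonicity of $\Phi$ and Jensen's inequality give
$$\Phi\big(e_n(\mathcal A,Z)\big)\ge\mathbb E\,\Phi\big(V(T_n)\big).$$
Theorem 3.1 applies to every realization of $t_1,t_2,\dots$, and Fatou's lemma yields (4.1).

If $e_n(\mathcal A,Z)\le\exp(-\gamma\sqrt n)$ for some $\gamma>0$ and all large $n$, then the left side of (4.1) is at most $\gamma^{-2}$. This proves (4.2). $\square$

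**Remark 4.2.** When the risk $e_n$ is small, $4\pi^2n\,\Phi(e_n)/q$ is asymptotically the ratio of $n$ to the size of an optimal design with the same risk. Inequality (4.1) says that the logarithmic mean of these numbers is asymptotically at least $\kappa$.

A bound of this kind cannot hold at every large $n$. Listing optimal designs of very rapidly increasing sizes one after another gives a nested design that attains (1.1) along a subsequence.

## 5. Construction of an optimal nested design

We split the real line into blocks by an analytic partition of unity and use the trapezoidal rule on each block. When more accuracy is required on a block, its step is halved, so that no point is discarded. Different blocks are refined at different times.

For $m\in\mathbb Z\setminus\{0\}$ put
$$J_m=\operatorname{sgn}(m)\big[(|m|-1)^4,\,m^4\big],\qquad \tau_m=\frac{m^4}q,\qquad \chi_m(z)=\frac1{\sqrt\pi}\int_{J_m}e^{-(z-u)^2}du .$$
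On the real line the functions $\chi_m$ are positive and sum to $1$.

Let $r_k=2^{k+1/2}$, $k\in\mathbb Z$, and for $r>0$ let $\rho(r)$ be the smallest $r_k$ that is at least $r$. Given an integer level $\ell\ge1$, call $m$ *active* if $\tau_m\le\ell-1$. For active $m$ define
$$\sigma_m=\tau_m\,\rho\Big(\frac\ell{\tau_m}-1\Big),\qquad h_m=\frac{\pi^2}{\sigma_m},\qquad \Gamma_m(\ell)=\big\{x\in h_m\mathbb Z:\ \operatorname{dist}(x,J_m)\le\sqrt\ell\big\}.$$
Then
$$1\le\ell-\tau_m\le\sigma_m\le2\ell . \tag{5.1}$$
The estimator of level $\ell$ is
$$\Sigma_\ell(X)=\sum_{m\ \mathrm{active}}h_m\sum_{x\in\Gamma_m(\ell)}\chi_m(x)\,\frac{X(\tanh(x/2))}{2\cosh^2(x/2)} . \tag{5.2}$$

As $\ell$ increases, active blocks stay active, and each $h_m$ is either unchanged or divided by a power of $2$. The finite sets $\Gamma(\ell)=\bigcup_m\Gamma_m(\ell)$ therefore increase, and their sizes $N(\ell)$ tend to infinity.

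List the points $\tanh(x/2)$, $x\in\bigcup_\ell\Gamma(\ell)$, in the order of the level at which they first appear. This is a nested design. Put $\bar L_N=\Sigma_\ell$, where $\ell$ is the largest level with $N(\ell)\le N$. The estimator $\bar L_N$ uses only the first $N$ points. Its coefficients are nonnegative and do not depend on the covariance.

**Theorem 5.1.** *For $1<p\le\infty$, as $N\to\infty$,*
$$\sup_{X\in\mathbf H^p}\mathbb E\big(I(X)-\bar L_N(X)\big)^2\le\sup_{\|f\|_{H^p}\le1}|I(f)-\bar L_N(f)|^2\le\exp\Big\{-(2\pi-o(1))\sqrt{\frac N{\kappa q}}\Big\}.$$

*Proof.* The first inequality is (2.2). For the second we use the following bound (Trefethen and Weideman (2014), Th. 5.1). Suppose $g$ is analytic for $|\operatorname{Im}z|<d$, tends to $0$ uniformly at infinity there, and satisfies $\int|g(x+iy)|dx\le\mathcal M$ for $|y|<d$. Then
$$\Big|\int_{\mathbb R}g-h\sum_{x\in h\mathbb Z}g(x)\Big|\le\frac{2\mathcal M}{e^{2\pi d/h}-1}. \tag{5.3}$$

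*The error at level $\ell$.* Let $\|f\|_{H^p}\le1$. Constants now depend only on $p$. There are $O(\ell^{1/4})$ active blocks, each of length $O(\ell^{3/4})$. They cover a symmetric interval of half-length $q\ell-O(\ell^{3/4})$. We also have
$$\int_{\mathbb R}\chi_m(x)e^{-|x|/q}dx\le C\int_{J_m}e^{-|u|/q}du . \tag{5.4}$$
By (2.1) and (5.4), the inactive blocks contribute at most $\exp\{-\ell+O(\ell^{3/4})\}$ to $I(f)=\sum_m\int\chi_m\tilde f$.

For an active block, apply (5.3) with $g=\chi_m\tilde f$, $h=h_m$ and $d=\pi/2-1/\ell$. Since $|\chi_m(x+iy)|\le e^{y^2}\chi_m(x)$, formulas (2.1) and (5.4) allow us to take $\mathcal M=\exp\{-\tau_m+O(\ell^{3/4})\}$. By (5.1),
$$e^{2\pi d/h_m}-1=\exp\Big\{\sigma_m\Big(1-\frac2{\pi\ell}\Big)\Big\}-1\ge C^{-1}e^{\sigma_m}\ge C^{-1}e^{\ell-\tau_m}.$$
The infinite trapezoidal sum thus has error at most $\exp\{-\ell+O(\ell^{3/4})\}$.

Restricting this sum to $\Gamma_m(\ell)$ changes it by $O(e^{-\ell})$. Indeed $h_m\le\pi^2$, and on the real line $|\tilde f|\le2$ and $\chi_m(x)\le\exp\{-\operatorname{dist}(x,J_m)^2\}$. Summing over the blocks gives
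$$|I(f)-\Sigma_\ell(f)|\le\exp\{-\ell+O(\ell^{3/4})\}. \tag{5.5}$$

*The number of points.* By (5.1),
$$N(\ell)\le\sum_{m\ \mathrm{active}}\Big(\frac{|J_m|+2\sqrt\ell}{h_m}+1\Big)=\frac1{\pi^2}\sum_{m\ \mathrm{active}}|J_m|\sigma_m+O(\ell^{7/4}).$$
Divided by $2q\ell^2$, the last sum is a Riemann sum for the function $v\rho(1/v-1)$ at the points $v=\tau_m/\ell$, $m\ge1$. Its mesh tends to $0$ and its range tends to $(0,1)$. The function is bounded by $2$ and continuous almost everywhere, so the Riemann sum converges to
$$\int_0^1v\,\rho\Big(\frac1v-1\Big)dv=\int_0^\infty\frac{\rho(r)}{(1+r)^3}\,dr=\frac12\sum_{k\in\mathbb Z}\frac{r_k}{(1+r_k)^2}=\frac\kappa2 .$$
Here we used $\rho(r)=\sum_{r_k<r}r_k$. Consequently
$$N(\ell)\le(1+o(1))\,\frac{\kappa q\,\ell^2}{\pi^2}.$$

The level used by $\bar L_N$ satisfies $N<N(\ell+1)$, whence $\ell\ge(\pi-o(1))\sqrt{N/(\kappa q)}$. The theorem follows from (5.5). $\square$

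**Corollary 5.2.** *Let $1<p\le\infty$. Over all sequential procedures,*
$$\max_{\mathcal A}\ \liminf_{N\to\infty}\frac1{\sqrt N}\log\frac1{e_N(\mathcal A,\mathbf H^p)}=\frac{2\pi}{\sqrt{\kappa q}} .$$
*Likewise, let $\varepsilon_N$ denote the worst-case error on the unit ball of $H^p$ of a quadrature formula with real coefficients and nodes $T_N$. Over all nested designs and all such formulas,*
$$\max\ \liminf_{N\to\infty}\frac1{\sqrt N}\log\frac1{\varepsilon_N}=\frac{\pi}{\sqrt{\kappa q}} .$$

*Proof.* Neither value can be exceeded, by (4.2), the fact that $Z\in\mathbf H^p$, and (2.2). Both are attained by Theorem 5.1. $\square$

**Example 5.3.** In $\mathbf H^\infty$, the coefficient of $\sqrt N$ in the exponent of the risk falls from $6.283\ldots$ for designs chosen for each $N$ to $5.231\ldots$ for the best nested design. In $\mathbf H^2$ it falls from $4.442\ldots$ to $3.698\ldots$. Since $\kappa<2$, the risk of (5.2) in $\mathbf H^\infty$ is still eventually smaller than the upper bound $\exp\{-2\pi\sqrt{N/2}\}$ that Benhenni and Istas (1998) gave for unrestricted designs.

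**Remark 5.4.** Corollary 5.2 also holds for weighted integrals $\int_{-1}^1\phi X$, provided $\phi$ is real on $(-1,1)$ and both $\phi$ and $1/\phi$ belong to $H^\infty$. Observing $X(t)$ is then equivalent to observing $\phi(t)X(t)$, and multiplication by $\phi^{\pm1}$ maps each class into a constant multiple of itself.
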